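\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hmargin=0.9in,vmargin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mE}{\mathcal E}
\newcommand{\mL}{\mathcal L}
\newcommand{\gG}{\bar\gamma^{\mathcal G}}
\newcommand{\gA}{\bar\gamma_2^{\mathcal A}}
\newcommand{\pool}{\widehat\theta}
\newcommand{\orac}{\widehat\theta_{\mathcal A}}

\begin{document}
\title{\bfseries A Short Proof of the Oracle Property for\\ Adaptive Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive decentralized federated learning (aDFL) protects a network against corrupted data by slowing down the clients whose gradients look suspicious. The main theorem of Wu, Wang, Gao, and Wang states that aDFL can match the estimator computed from the normal clients alone. We give a short and self-contained proof of this theorem. The key step is to solve the Poisson equation of the weighting matrix. Its solution defines a box on which the update is a contraction, and the same equation bounds the error of the fixed point. The argument holds for all admissible learning rates at once, so it covers both stages of the algorithm. It needs slightly fewer assumptions than the original statement and gives the oracle property uniformly over the clients.
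\end{abstract}

\section{Introduction}

In decentralized federated learning (DFL), clients estimate a common parameter by alternating between neighborhood averaging and local gradient steps \citep{yuan2016,wu2023}. A few clients with corrupted data can bias the whole network. To remove this bias, \citet{wu2025} proposed the aDFL method. It runs DFL once to obtain an initial estimator, and then runs it again with learning rates that decay exponentially in the norms of the local gradients at that estimator. Their main result, Theorem~3 of their paper, bounds the distance from the aDFL limit to the oracle estimator, which uses only the normal clients.

A proof of this result faces three difficulties. First, the losses are controlled only on a compact set, while the iteration has no projection step. Second, the weighting matrix need not be doubly stochastic, and the abnormal clients may supply no curvature near the target. Third, the learning rates and the gradients are computed from the same data. \citet{wu2025} reach their theorem by way of a mean-squared error expansion for the whole-sample estimator, a finite-time bound for standard DFL, and a second finite-time bound for deterministic weights.

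We take a more direct route, which assumes none of these results. The idea is to use one linear equation, $u-Wu+\bar u=f$, twice. Here $W$ is the weighting matrix and $\bar u$ is the average of $u$. When $f$ is each client's outward push minus its curvature, the solution gives the radii of an invariant box and a norm in which the update contracts. This settles the first two difficulties in the single inequality \eqref{eq:key}. When $f$ collects the gradients at the fixed point, the solution is the rescaled disagreement between clients, and this bounds the error of the limit. For the third difficulty, we compare the weights with deterministic ones by the Cauchy--Schwarz inequality.

Our contribution has two parts. \textbf{Technically}, the proof needs no coupled recursion for the average iterate and the consensus error, no expansion of an estimator, and no empirical process theory. Beyond calculus, it uses only Banach's fixed point theorem and a classical moment inequality. \textbf{Statistically}, it recovers every assertion of the original theorem, with the worst client in place of the root mean square over clients.

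Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:standard} sets up the model. Section~\ref{sec:robust} presents the fixed point bound and the main theorem. Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:review}

\textbf{Statistical theory of DFL.}
\citet{wu2023} established the efficiency of DFL on nearly balanced networks without abnormal clients. The model, the algorithm and the theorem studied here are due to \citet{wu2025}, who also identify $\lambda_n/n$ as the remainder caused by reusing the sample. The version of their paper available to us does not print its proofs, so our comparison is with the chain of results presented there. We know of no other proof. Our localization on an event of probability $1-O(M/n^4)$ follows \citet{zhang2013}.

\textbf{Contraction arguments.}
The closest method is that of \citet{chen2013}. They compare vectors of client-wise errors entry by entry and apply Banach's theorem in the block maximum norm. This requires the local step of every client to be a strict contraction on the whole space. \citet{larsson2025} treat convergence to a fixed point separately from the bias of that point, and \citet{versini2026} express the disagreement at the fixed point through the pseudoinverse of $I-W$. Both assume strong convexity and a symmetric $W$. We borrow all three ideas.

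\textbf{Weighted norms and Poisson equations.}
Weighted maximum norms are a classical tool for nonnegative iterations \citep{bertsekas1989}. Our linear equation is solved by a fundamental matrix in the sense of \citet{kemeny1981}. Correcting a Lyapunov function by the solution of a Poisson equation is a known way to exploit stability that holds only on average; see, for example, \citet{khasminskii2007}.

Thus the ingredients are standard, but the contraction results above do not cover aDFL. What we add is a choice of norm that gives invariance and contraction together, using only local curvature averaged over the clients.

\section{Standard Decentralized Federated Learning}\label{sec:standard}

We first fix notation. Let $\|\cdot\|$ be the Euclidean or spectral norm. An \emph{array} $x=(x_1,\dots,x_M)$ has one scalar or vector entry per client. Write
\[
\bar x=\frac1M\sum_m x_m,\quad |x|=\Big(\frac1M\sum_m\|x_m\|^2\Big)^{1/2},\quad |x|_\infty=\max_m\|x_m\|,\quad [x]=(\|x_m\|)_{m\le M}.
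\]
Then $\|\bar x\|\le|x|\le|x|_\infty\le\sqrt M|x|$. Products and inequalities of arrays are entrywise, and a single scalar or vector is identified with a constant array. An $M\times M$ matrix $B$ acts by $(Bx)_m=\sum_kB_{mk}x_k$, so that $|Bx|\le\|B\|\,|x|$. Let $J=M^{-1}\mathbf 1\mathbf 1^\top$.

Limits are taken as $n\to\infty$, and $n$ is always assumed large enough. The constants $c$ and $C$, and those implicit in $\lesssim$, depend only on $p$, $\Theta$, $\theta_0$ and the constants in the hypotheses.

\subsection{Problem Description}

Each of $M$ clients holds $n$ observations $Z_i=(X_i,Y_i)$, $i\in\mathcal S_m$, and $N=Mn$. For a loss $\ell$ and $\theta\in\Theta\subset\mathbb R^p$, put $\mL_m(\theta)=n^{-1}\sum_{i\in\mathcal S_m}\ell(Z_i;\theta)$ and $\mL=M^{-1}\sum_m\mL_m$. Dots denote derivatives in $\theta$. Let $\theta_m$ minimize $\E\mL_m$ over $\Theta$. The set of abnormal clients is $\mA$, its indicator array is $a$, and its fraction is $\varrho=\bar a<1/2$. Every normal client has $\theta_m=\theta_0$. The whole-sample estimator $\pool$ minimizes $\mL$ over $\Theta$, and the oracle estimator $\orac$ minimizes $\sum_{m\notin\mA}\mL_m$.

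\subsection{The DFL Framework}

The network is described by a nonnegative matrix $W$ with $W\mathbf 1=\mathbf 1$. Its imbalance is $s=\operatorname{SE}(W)=M^{-1/2}\|W^\top\mathbf 1-\mathbf 1\|$. Given a learning rate $\alpha>0$ and weights $\gamma\in[0,1]^M$, the clients iterate
\begin{equation}\label{eq:update}
x^{(t+1)}=T(x^{(t)}),\qquad T(x)_m=(Wx)_m-\alpha\gamma_m\dot\mL_m\big((Wx)_m\big).
\end{equation}
Standard DFL is the case $\gamma=1$. The six conditions of \citet{wu2025}, restated below, are assumed throughout.

\begin{condition}[Parameter space]
The set $\Theta$ is compact and convex, and its interior contains $\theta_0$ and every $\theta_m$.
\end{condition}
\begin{condition}[Sampling]
The $Z_i$ are independent, and identically distributed within each client.
\end{condition}
\begin{condition}[Local strong convexity]
For every $m$, $\ddot\mL_m\succeq0$ on $\Theta$ and $\E\ddot\mL_m(\theta_m)\succeq\lambda_{\min}I$, where $\lambda_{\min}>0$ is a constant.
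\end{condition}
\begin{condition}[Smoothness]\label{c:smooth}
For all $i$ and $\theta\in\Theta$, the norms of $\dot\ell(Z_i;\theta)-\E\dot\ell(Z_i;\theta)$ and $\ddot\ell(Z_i;\theta)-\E\ddot\ell(Z_i;\theta)$ have eighth moments at most $C_{\max}^8$. Both $\dot\ell(Z_i;\cdot)$ and $\ddot\ell(Z_i;\cdot)$ are $L(Z_i)$-Lipschitz on $\Theta$, with $\E L^8(Z_i)\le L_{\max}^8$.
\end{condition}
\begin{condition}[Network structure]\label{c:net}
For a constant $\rho\in(0,1)$, $\|W^\top(I-J)W\|+s^2\le\rho^2$.
\end{condition}
\begin{condition}[Non-vanishing bias]
For a constant $\flat_{\min}>0$, the vectors $\flat_m=\E\dot\mL_m(\theta_0)$ satisfy $\|\flat_m\|\ge\flat_{\min}$ for all $m\in\mA$.
\end{condition}

Condition~\ref{c:smooth} allows differentiation under the expectation. Hence $\E\dot\mL_m(\theta_m)=0$ and $\|\flat_m\|\le L_{\max}\|\theta_m-\theta_0\|\le Ca_m$. To control the noise, we use the inequality of \citet{mz1937}: independent centered real variables satisfy $\E(\sum_iU_i)^8\le C\,\E(\sum_iU_i^2)^4$. Applied to each coordinate and combined with Minkowski's inequality, it gives
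\begin{equation}\label{eq:mz}
\E\Big\|\sum_iU_i\Big\|^8\le C\Big\{\sum_i\big(\E\|U_i\|^8\big)^{1/4}\Big\}^4
\end{equation}
for independent centered vectors or matrices of fixed size. Put $\xi_m(\theta)=\dot\mL_m(\theta)-\E\dot\mL_m(\theta)$ and $\xi=\xi(\theta_0)$. For a deterministic $\theta\in\Theta$ and a deterministic scalar array $w$, it follows that
\begin{equation}\label{eq:mom}
\E|\xi(\theta)|^8\le Cn^{-4},\qquad \E\big\|\overline{w\,\xi(\theta)}\big\|^8\le C|w|^8N^{-4}.
\end{equation}

\subsection{Basic Properties of the Losses and the Network}

Set $\mu=\lambda_{\min}/2$ and $K=2L_{\max}$. Fix $\delta>0$ so small that $8K\delta\le\min(\lambda_{\min},\flat_{\min})$ and the ball $\mB=\{\theta:\|\theta-\theta_0\|\le2\delta\}$ lies in the interior of $\Theta$.

\begin{lemma}[Localization]\label{lem:event}
The following hold on an event $\mE$ of probability $1-O(M/n^4)$.

\noindent(a) For every $m$, $\dot\mL_m$ is $K$-Lipschitz, $\|\xi_m\|\le\min(\mu\delta/8,\flat_{\min}/4)$, and for $\theta\in\mB$,
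\begin{equation}\label{eq:local}
(1-a_m)\mu I\preceq\ddot\mL_m(\theta)\preceq KI,\qquad \|\dot\mL_m(\theta)-\xi_m\|\le Ca_m+K\|\theta-\theta_0\|.
\end{equation}
(b) Let $F=M^{-1}\sum_{m\notin\mA}\mL_m$. If $\varrho$ is below a small constant, $F$ may also be $\mL$ or $\E\mL$. Then $F$ has a unique minimizer $\theta_F$ over $\Theta$. It satisfies $\dot F(\theta_F)=0$, $\|\theta_F-\theta_0\|\le\delta/2$, and $\|\theta_F-\theta\|\le C\|\dot F(\theta)\|$ for all $\theta\in\mB$.
\end{lemma}

\noindent In particular, Lemma~\ref{lem:event}(b) and \eqref{eq:mom} show that on $\mE$,
\begin{equation}\label{eq:oracle}
\|\orac-\theta_0\|\le C\big\|\overline{(1-a)\xi}\big\|=O_p(N^{-1/2}).
\end{equation}
Condition~\ref{c:net} is used only through the next lemma.

\begin{lemma}[Poisson equation]\label{lem:poisson}
We have $\|W-J\|\le\rho$. For every array $f$, the equation $u-Wu+\bar u=f$ has a unique solution, which satisfies $|u|\le C|f|$ and $\|\bar u-\bar f\|\le Cs|f|$.
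\end{lemma}

\section{Robust DFL}\label{sec:robust}

\subsection{Weighted Decentralized Federated Learning}

Let $d=\gamma-(1-a)$ be the deviation of the weights from the oracle weights. As in \citet{wu2025}, we summarize the weights by
\[
\bar\Delta_2=|d|,\qquad \gG=\frac1M\sum_{m\notin\mA}\gamma_m,\qquad \gA=\Big(\frac1{\varrho M}\sum_{m\in\mA}\gamma_m^2\Big)^{1/2},
\]
with $\gA=0$ if $\mA$ is empty. Note that $\overline{a\gamma}\le\varrho\gA$ and $|a\gamma|=\varrho^{1/2}\gA$.

\begin{proposition}[Fixed point of weighted DFL]\label{prop:fixed}
There is a constant $c_0>0$ such that the following hold on $\mE$, simultaneously for all $\gamma\in[0,1]^M$ and $x^{(0)}$ with
\begin{equation}\label{eq:small}
\alpha\sqrt M+s+\varrho\gA\le c_0\gG,\qquad |x^{(0)}-\theta_0|_\infty\le\delta .
\end{equation}
(a) The iterates \eqref{eq:update} stay in $\mB^M$ and converge to a fixed point $x^{(\infty)}$ of $T$.

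\noindent(b) For any $\theta\in\mB$, the array $g$ with entries $g_m=\gamma_m\dot\mL_m(\theta)$ satisfies
\[
|x^{(\infty)}-\theta|\lesssim\frac{\|\bar g\|+(\alpha+s)|g|}{\gG},\qquad
|x^{(\infty)}-\theta|_\infty\lesssim\frac{\|\bar g\|+(\alpha\sqrt M+s)|g|}{\gG}.
\]
(c) For $\theta=\orac$, we have $\|\bar g\|\lesssim\|\overline{d\xi}\|+\varrho\gA+\bar\Delta_2\|\orac-\theta_0\|$ and $|g|\lesssim|\xi|+\varrho^{1/2}\gA$.
\end{proposition}

Proposition~\ref{prop:fixed} says that the limit is close to any point at which the weighted gradients nearly cancel. Since $\mE$ does not involve $\gamma$, the weights may depend on the data in any way. For deterministic weights we obtain the following by-product, which the main theorem does not need.

\begin{corollary}[Deterministic weights]\label{cor:det}
Let $\gamma$ be deterministic, with $\gG$ bounded away from zero. Suppose that $\alpha\sqrt M+s$, $\varrho\gA$ and $\delta_0=|x^{(0)}-\orac|_\infty$ are below a small constant. Then, with probability $1-O\{M/n^4+(\log n)^{-4}\}$, for all $t$,
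\begin{align*}
|x^{(t)}-\orac|\lesssim{}&\Big(1-\frac{\alpha\gG\lambda_{\min}}8\Big)^t\delta_0+(\alpha+s)\Big\{\Big(\frac{\log n}n\Big)^{1/2}+\varrho^{1/2}\Big\}\\
&+\varrho\gA+\bar\Delta_2\Big\{\Big(\frac{\log N}N\Big)^{1/2}+\|\orac-\theta_0\|\Big\}.
\end{align*}
If $M=o(n^4)$, the limit exists with probability tending to one, and
\[
|x^{(\infty)}-\orac|=O_p\big\{(\alpha+s)(n^{-1/2}+\varrho^{1/2})+\varrho\gA+\bar\Delta_2N^{-1/2}\big\}.
\]
\end{corollary}

\noindent This is Theorem~2 of \citet{wu2025}, with the same geometric rate and with factors of constant order absorbed.

\subsection{Adaptive Decentralized Federated Learning}

The aDFL algorithm has two stages.

{\sc Stage 1}. Run standard DFL from $x^{(0)}$, and call its limit $z$.

{\sc Stage 2}. Run \eqref{eq:update} from $z$ with the weights $\gamma_m=\exp\{-\lambda_n\|\dot\mL_m(z_m)\|\}$, and call its limit $x^{\rm aDFL}$.

\noindent In the main theorem, $\gA$, $\bar\Delta_2$ and $\gG$ refer to the weights of Stage~2, and $D=\|\pool-\theta_0\|$.

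\begin{theorem}[Convergence rate of aDFL]\label{thm:main}
Let $\varrho<\epsilon$ and $|x^{(0)}-\pool|_\infty<\epsilon$ for a small enough constant $\epsilon>0$. Suppose that $\alpha+s\lesssim N^{-1/2}$ and $C_0\log N\le\lambda_n\lesssim(n/\log n)^{1/2}$, with $C_0>2/\flat_{\min}$.

\noindent(i) With probability $1-O\{M/n^4+(\log n)^{-4}\}$, the limit $z$ exists and
\[
(1)\ \gA\le N^{-1},\qquad(2)\ \bar\Delta_2^2\lesssim\lambda_n^2\Big(\frac{\log n}n+D^2\Big),\qquad(3)\ 1/\gG\lesssim\exp(c\lambda_nD).
\]
(ii) If also $M\lambda_n^2=o(n)$ and $\lambda_nD=O_p(1)$, then $x^{\rm aDFL}$ exists with probability tending to one, and
\begin{equation}\label{eq:main}
|x^{\rm aDFL}-\orac|_\infty=\frac{\lambda_nD}{\sqrt N}\,O_p(1)+o_p(N^{-1/2}).
\end{equation}
\end{theorem}

By Theorem~\ref{thm:main}, all clients are simultaneously within $o_p(N^{-1/2})$ of the oracle estimator when $\lambda_nD=o_p(1)$. This is the oracle property.

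Theorem~\ref{thm:main} contains Theorem~3 of \citet{wu2025}. First, their initialization $\|\bar x^{(0)}-\pool\|+\sqrt M|x^{(0)}-\bar x^{(0)}|<\epsilon$ implies ours. Second, their version of (i) has the weaker bound $\varrho\gA\lesssim N^{-1/2}$ in (1) and allows a further failure probability $O(N^{-1}+\varrho^2)$. Third, their version of (ii) bounds the smaller quantity $|x^{\rm aDFL}-\orac|$ by the right side of \eqref{eq:main} times $\exp(C\lambda_nD)\ge1$. It also assumes $M\to\infty$, $\varrho=o(1)$ and $\lambda_n(\log n/n)^{1/2}=o(1)$, which our proof does not invoke.

\section{Conclusion}\label{sec:con}

We have derived the oracle property of aDFL from one fixed point bound, applied once to each stage. Two limitations should be noted. First, as in the original theorem, the dimension $p$ and the mixing constant $\rho$ are fixed. Second, our comparison with deterministic weights uses the concentration of the standard DFL estimator around a nonrandom point. We therefore do not treat the separate results of \citet{wu2025} on general initial estimators and on cross-validation.

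\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:event}}

Let $\mE$ be the event that, for every $m$,
\[
\frac1n\sum_{i\in\mathcal S_m}L(Z_i)\le K,\quad \|\ddot\mL_m(\theta_0)-\E\ddot\mL_m(\theta_0)\|\le\frac{\lambda_{\min}}4,\quad \|\xi_m\|\le\min\Big(\frac{\mu\delta}8,\frac{\flat_{\min}}4\Big).
\]
By \eqref{eq:mz} and Markov's inequality, each of these $3M$ inequalities fails with probability $O(n^{-4})$.

(a) On $\mE$, both $\dot\mL_m$ and $\ddot\mL_m$ are $K$-Lipschitz. Since $\dot\mL_m(\theta_0)=\xi_m+\flat_m$, this gives the upper bounds in \eqref{eq:local}. For $m\notin\mA$, the eigenvalues of $\ddot\mL_m$ on $\mB$ are at least $\lambda_{\min}-\lambda_{\min}/4-2K\delta\ge\mu$. The same lower bound holds for $\E\ddot\mL_m$, which is also $K$-Lipschitz. For $m\in\mA$, the lower bound is convexity.

(b) In each case $F$ is convex on $\Theta$, and $\ddot F\succeq(\mu/2)I$ on $\mB$ because $\varrho<1/2$. Moreover, $\|\dot F(\theta_0)\|$ is at most $\mu\delta/8$ in the first case and at most $\mu\delta/8+C\varrho\le\mu\delta/4$ in the others. Along any segment in $\Theta$ starting at $\theta_0$, the slope of $F$ at distance $t$ is therefore at least $(\mu/2)\min(t,2\delta)-\mu\delta/4$. This is positive for $t>\delta/2$. Hence every minimizer lies within $\delta/2$ of $\theta_0$ and is a stationary point. Strong convexity on $\mB$ gives the remaining claims. \qed

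\subsection{Proof of Lemma~\ref{lem:poisson}}

Write $W-J=(I-J)W+(JW-J)$. The two terms have orthogonal ranges, and $JW-J=M^{-1}\mathbf 1(W^\top\mathbf 1-\mathbf 1)^\top$ has norm $s$. Thus $\|W-J\|\le\rho$ by Condition~\ref{c:net}. The equation reads $\{I-(W-J)\}u=f$, so it has a unique solution, and $|u|\le|f|/(1-\rho)$. Averaging the equation gives $\bar u-\bar f=(JW-J)u$, whose norm is at most $s|u|$. \qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

We take $c_0$ small enough for each use of \eqref{eq:small} below. In particular, $\alpha K\le1$.

(a) Define the curvature $h_m$, the push $b_m$, and a nonnegative matrix $Q$ by
\[
h_m=\mu(1-a_m)\gamma_m,\qquad b_m=\gamma_m\|\dot\mL_m(\theta_0)\|/\delta,\qquad Q=\operatorname{diag}(1-\alpha h_m)\,W .
\]
By \eqref{eq:local}, the map $\theta\mapsto\theta-\alpha\gamma_m\dot\mL_m(\theta)$ is $(1-\alpha h_m)$-Lipschitz on $\mB$. Since $W$ maps $\mB^M$ into itself,
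\begin{equation}\label{eq:compare}
[T(x)-T(y)]\le Q[x-y]\quad\text{for }x,y\in\mB^M,\qquad [T(\theta_0)-\theta_0]=\alpha\delta b .
\end{equation}
Let $u$ solve $u-Wu+\bar u=b-h$. Lemma~\ref{lem:event}(a) gives $b\le h/8+Ca\gamma$, and hence $|b-h|\le C$. By Lemma~\ref{lem:poisson} and \eqref{eq:small},
\[
\bar u\le-\tfrac78\bar h+C(\varrho\gA+s)\le-\tfrac12\bar h,\qquad \alpha|u|_\infty\le C\alpha\sqrt M\le\tfrac12,
\]
where we used $\bar h=\mu\gG$. Thus $v=1+\alpha(u-\min_mu_m)$ satisfies $1\le v\le2$. Since $Wv\ge1$,
\begin{equation}\label{eq:key}
Qv+\alpha b\ \le\ Wv+\alpha(b-h)\ =\ v+\alpha\bar u\ \le\ \kappa v,\qquad \kappa=1-\frac{\alpha\bar h}4=1-\frac{\alpha\gG\lambda_{\min}}8<1 .
\end{equation}
Consider the closed box $\{x:[x-\theta_0]\le\delta v\}$. It contains $x^{(0)}$ and lies in $\mB^M$. For $x$ in the box, \eqref{eq:compare} and \eqref{eq:key} give $[T(x)-\theta_0]\le\delta(Qv+\alpha b)\le\delta v$, so $T$ maps the box into itself. As $Qv\le\kappa v$, it is also a $\kappa$-contraction there in the norm $\max_m\|x_m\|/v_m$. Banach's fixed point theorem proves (a).

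(b) Write $x=x^{(\infty)}$ and $f_m=\gamma_m\dot\mL_m((Wx)_m)$, so that $Wx=x+\alpha f$. The array $(\bar x-x)/\alpha$ has average zero and solves the Poisson equation with right side $f$. Lemma~\ref{lem:poisson} therefore gives
\[
\|\bar f\|\le Cs|f|,\qquad |x-\bar x|\le C\alpha|f|,\qquad\text{and so}\quad|Wx-\bar x|\le C\alpha|f| .
\]
The function $M^{-1}\sum_m\gamma_m\mL_m$ is $\mu\gG$-strongly convex on $\mB$. Its gradient at $\theta$ is $\bar g$, and its gradient at $\bar x$ is within $K|Wx-\bar x|$ of $\bar f$. Hence
\begin{equation}\label{eq:mean}
\mu\gG\|\bar x-\theta\|\le\|\bar g\|+C(\alpha+s)|f| .
\end{equation}
Also $|f|\le|g|+K|Wx-\theta|\le|g|+K\|\bar x-\theta\|+C\alpha|f|$, so $|f|\le2|g|+2K\|\bar x-\theta\|$. Insert this in \eqref{eq:mean}. Because $\alpha+s\le c_0\gG$, the term in $\|\bar x-\theta\|$ can be absorbed on the left, leaving
\[
\|\bar x-\theta\|\lesssim\{\|\bar g\|+(\alpha+s)|g|\}/\gG .
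\]
It follows that $|f|\lesssim|g|/\gG$. Thus $|x-\bar x|\lesssim\alpha|g|/\gG$ and $|x-\bar x|_\infty\lesssim\alpha\sqrt M|g|/\gG$. The triangle inequality proves (b).

(c) Since $\sum_{m\notin\mA}\dot\mL_m(\orac)=0$, we have $\bar g=M^{-1}\sum_md_m\dot\mL_m(\orac)$. In this sum and in $g$, replace $\dot\mL_m(\orac)$ by $\xi_m$ and bound the error by \eqref{eq:local}. Both claims follow, because $ad=a\gamma$ and, by \eqref{eq:oracle}, $\|\orac-\theta_0\|\lesssim|\xi|$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We work on $\mE$, and note that $\alpha\sqrt M+s\lesssim n^{-1/2}$.

{\sc Step 1} (The initial estimator). By Lemma~\ref{lem:event}(b), $D\le\delta/2$. Hence \eqref{eq:small} holds for unit weights when $\epsilon$ is small. Apply Proposition~\ref{prop:fixed} with $\theta=\pool$, for which $\bar g=0$ and $|g|\le C$. It shows that $z$ exists and
\begin{equation}\label{eq:pilot}
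|z-\pool|_\infty\le Cn^{-1/2},\qquad |z-\theta_0|_\infty\le D+Cn^{-1/2}\le\delta .
\end{equation}

{\sc Step 2} (The weights). For $m\in\mA$, we have $\|\dot\mL_m(z_m)\|\ge\|\flat_m\|-\|\xi_m\|-K\delta\ge\flat_{\min}/2$. So $\gamma_m\le\exp(-\lambda_n\flat_{\min}/2)\le N^{-1}$, which proves (1). For $m\notin\mA$, \eqref{eq:local} and \eqref{eq:pilot} give
\[
0\le1-\gamma_m\le-\log\gamma_m\le C\lambda_n(\|\xi_m\|+D+n^{-1/2}).
\]
Taking root mean squares, and applying Jensen's inequality over the normal clients, we get
\begin{equation}\label{eq:weights}
\bar\Delta_2\le C\omega,\qquad \gG\ge\tfrac12e^{-C\omega},\qquad\text{where }\omega=\lambda_n(|\xi|+D+n^{-1/2}).
\end{equation}
Here the abnormal clients contribute at most $N^{-1}\le\omega$ to $\bar\Delta_2$. By \eqref{eq:mom}, $|\xi|\le(\log n/n)^{1/2}$ except with probability $O\{(\log n)^{-4}\}$. In that case $\omega\le\lambda_nD+2\lambda_n(\log n/n)^{1/2}\le\lambda_nD+C$, which proves (2) and (3).

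Now assume the hypotheses of (ii). Then $P(\mE)\to1$, $\lambda_nn^{-1/2}\to0$, and $1/n\le\lambda_n/n=o(N^{-1/2})$. Since $|\xi|=O_p(n^{-1/2})$, we also have $\omega=\lambda_nD+o_p(1)=O_p(1)$.

{\sc Step 3} (Reuse of the sample). Let $\theta_*$ be the nonrandom minimizer of $\E\mL$. Then $\dot\mL(\theta_*)=\overline{\xi(\theta_*)}$, so $\|\pool-\theta_*\|=O_p(N^{-1/2})$ by Lemma~\ref{lem:event}(b) and \eqref{eq:mom}. With \eqref{eq:pilot}, this gives $|z-\theta_*|=O_p(n^{-1/2})$. Define a deterministic counterpart of $d$ by
\[
d^*_m=(1-a_m)\big(\exp\{-\lambda_n\|\E\dot\mL_m(\theta_*)\|\}-1\big).
\]
The map $y\mapsto\exp(-\lambda_n\|y\|)$ is $\lambda_n$-Lipschitz, and $0\le d_m\le N^{-1}$ on $\mA$. Therefore
\[
|d-d^*|\le\lambda_n\{K|z-\theta_*|+|\xi(\theta_*)|\}+N^{-1}=O_p(\lambda_nn^{-1/2}).
\]
In particular, $|d^*|\le C\omega+o_p(1)$ by \eqref{eq:weights}. The Cauchy--Schwarz inequality and \eqref{eq:mom} now yield
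\begin{equation}\label{eq:reuse}
\begin{aligned}
\|\overline{d\xi}\|\le\|\overline{d^*\xi}\|+|d-d^*|\,|\xi|&=|d^*|\,O_p(N^{-1/2})+O_p(\lambda_n/n)\\
&\le\omega\,O_p(N^{-1/2})+o_p(N^{-1/2}).
\end{aligned}
\end{equation}

{\sc Step 4} (The second stage). By \eqref{eq:weights}, $1/\gG=O_p(1)$, whereas $\alpha\sqrt M+s+\varrho\gA\lesssim n^{-1/2}$. Together with \eqref{eq:pilot}, this shows that \eqref{eq:small} holds for Stage~2 with probability tending to one. By Proposition~\ref{prop:fixed} and (1), the limit then exists and
\[
\gG\,|x^{\rm aDFL}-\orac|_\infty\lesssim\|\overline{d\xi}\|+\omega\|\orac-\theta_0\|+n^{-1/2}|\xi|+N^{-1}.
\]
By \eqref{eq:reuse} and \eqref{eq:oracle}, the first two terms are $\omega\,O_p(N^{-1/2})+o_p(N^{-1/2})$. The last two are $O_p(1/n)=o_p(N^{-1/2})$. Since $\omega=\lambda_nD+o_p(1)$ and $1/\gG=O_p(1)$, this proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:det}}

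On $\mE$, the hypotheses and Lemma~\ref{lem:event}(b) imply \eqref{eq:small}. Let $x=x^{(\infty)}$, and take $Q$, $v$ and $\kappa$ from the proof of Proposition~\ref{prop:fixed}. We have $[x^{(0)}-x]\le\delta_0v+[x-\orac]$, and $0\le Q\le W$ entrywise. So \eqref{eq:compare} and \eqref{eq:key} give
\[
[x^{(t)}-x]\le\kappa^t\delta_0v+W^t[x-\orac].
\]
The identity $W^{t+1}=W^t(W-J)+J$ shows by induction that $\|W^t\|\le1/(1-\rho)$. By Proposition~\ref{prop:fixed}(b) and (c),
\begin{align*}
|x^{(t)}-\orac|&\lesssim\kappa^t\delta_0+|x-\orac|\\
&\lesssim\kappa^t\delta_0+(\alpha+s)(|\xi|+\varrho^{1/2})+\varrho\gA+\|\overline{d\xi}\|+\bar\Delta_2\|\orac-\theta_0\| .
\end{align*}
Here $d$ is deterministic. By \eqref{eq:mom}, the bounds $|\xi|\le(\log n/n)^{1/2}$ and $\|\overline{d\xi}\|\le\bar\Delta_2(\log N/N)^{1/2}$ fail with probability $O\{(\log n)^{-4}\}$, which proves the first claim. For the second, let $t\to\infty$ and use \eqref{eq:mom} and \eqref{eq:oracle}. \qed

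\end{document}
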